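\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\E}{E}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Dr}{\mathcal{D}^{(1:r)}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\vd}{\mathbf{d}}
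\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\title{On the number of rotated copies needed to build positive
$k$-spanning sets with cosine measure guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The union of $k$ rotated copies of a positive spanning set of $\R^n$ is
positively $k$-spanning, and its $k$-cosine measure is at least the cosine
measure of the original set. We ask how many copies this guarantee really
requires. For $n\ge3$, we construct a positive spanning set for which fewer
than $k$ copies never suffice when $k\le n-1$. This obstruction disappears
once a small loss is allowed. For any fixed $\eta\in(0,1)$ and any positive
spanning set, $O_\eta(1+k/n)$ suitable copies achieve $1-\eta$ times the
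guarantee, and four copies achieve $2/5$ of it when $k$ is at most a small
constant multiple of $n$. Both results rest on a Gaussian width estimate that
does not depend on the number of vectors. Finally, for every positive basis,
the number of copies needed for the full guarantee is $\Theta(1+k/n)$. We
determine the gain brought by further copies up to absolute constants, in the
worst case over positive bases.
\end{abstract}

\paragraph{2020 Mathematics Subject Classification}
15A03; 52A23; 52C17; 90C56.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A positive spanning set, or PSS, is a finite family of vectors that meets
every open half-space bounded by a hyperplane through the origin. The minimal
ones are called positive bases~\cite{Davis}. Direct-search methods evaluate a
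function along the directions of a PSS, and their analysis depends on its
cosine measure~\cite{KLT}. Recent work on this quantity includes its
computation in high dimension~\cite{HareSun} and its behavior for Gaussian
families~\cite{FS}.

A positive $k$-spanning set, or P$k$SS, remains a PSS after any $k-1$ of its
elements are deleted~\cite{Marcus81,Marcus84}. Such families have been proposed
as a protection against function evaluations that do not finish in
time~\cite{Royer}. Hare, Jarry-Bolduc, Kerleau and Royer~\cite{HJKR}
introduced the $k$-cosine measure $\cm_k$, which is the worst cosine measure
left after these deletions. They showed that any union of $k$ rotated copies of
a PSS $\D$ has $k$-cosine measure at least $\cm(\D)$. They applied this to
orthogonally structured positive bases (OSPBs), for which they compute
$\cm(\D)$ in polynomial time. Their argument spends one whole copy of $\D$ on
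each deletion, so that the number of directions is multiplied by $k$.

Results from convex geometry suggest that this may be wasteful. Kashin's
theorem~\cite{Kashin} implies that two suitable copies of the coordinate
vectors and their negatives withstand a number of deletions proportional to
$n$, with a constant loss in the cosine measure. For a symmetric family with
$O(n)$ elements, one can reach a similar conclusion by applying the
local-to-global theorems of~\cite{GMT,Vershynin} to each possible set of
deleted vectors. This approach loses a constant factor, and its union bound
deteriorates as the family grows. We are not aware of a previous improvement
on $k$ copies that holds for every PSS, or that keeps the full guarantee for
every positive basis.

In this paper, we show that the number of copies depends sharply on the
guarantee that is requested. We prove the following, where $c>0$ is an absolute
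constant.
\begin{itemize}
\item For the full guarantee $\cm(\D)$, the number $k$ cannot be lowered in
general. For $n\ge3$, a single PSS needs $k$ copies for every $k\le n-1$
(Theorem~\ref{thm:lower}).
\item For the guarantee $(1-\eta)\cm(\D)$ with $\eta\in(0,1)$ fixed,
$O_\eta(1+k/n)$ copies suffice for every PSS (Theorem~\ref{thm:eta}). If
$k\le cn$, four copies give the guarantee $\frac25\cm(\D)$
(Theorem~\ref{thm:four}).
\item For every positive basis, and in particular every OSPB, the full
guarantee needs $\Theta(1+k/n)$ copies (Corollary~\ref{cor:basis}). With
$\lambda(1+k/n)$ copies and $\lambda$ above an absolute constant, the guarantee
can be multiplied by a factor of order $\sqrt{\min\{n,\log\lambda\}}$. This
order is optimal for the coordinate positive basis (Theorem~\ref{thm:basis}
and Proposition~\ref{prop:opt}).
\end{itemize}
The main tool for arbitrary PSSs is Theorem~\ref{thm:width}. It bounds the
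Gaussian width of the set of directions that have a large dot product, in
absolute value, with at most $k$ elements of $\D$. The bound does not involve
the size of $\D$.

Section~\ref{sec:back} collects definitions and known results.
Section~\ref{sec:lower} constructs the PSS that needs $k$ copies.
Section~\ref{sec:few} proves the width estimate and derives the constructions
for arbitrary PSSs, while Section~\ref{sec:bases} treats positive bases.
Section~\ref{sec:conc} discusses what remains open.

\paragraph{Notations}
We work in $\R^n$ with $n\ge2$, with closed unit ball $\BB$, unit sphere
$\Sph$ and coordinate vectors $\m e_1,\dots,\m e_n$. Families of vectors are
finite, may have repeated elements, and are counted with multiplicity. Since
cosine measures ignore lengths, the elements of a PSS are taken to be unit
vectors. A rotation is an orthogonal matrix of determinant $1$, and random
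rotations follow the Haar distribution. The vector $\vg$ is standard Gaussian
whenever it appears under an expectation. Logarithms are natural. The letters
$c$ and $C$ denote positive absolute constants that may differ between
statements.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background on positive $k$-spanning sets and random rotations}
\label{sec:back}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Section~\ref{subsec:pkss} recalls the $k$-cosine measure and the result that
we seek to improve. Section~\ref{subsec:tools} lists the facts from
high-dimensional geometry that our proofs use.

\subsection{The $k$-cosine measure and rotated copies}
\label{subsec:pkss}

For a family $\F$ of unit vectors, a vector $\vu$ and a real number $\tau$, we
write
\[
N(\F,\vu,\tau)=\left|\{\vd\in\F:\ \vu^\T\vd\ge\tau\}\right|.
\]
The next definition is equivalent to that of~\cite{HJKR}.

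\begin{definition}[$k$-cosine measure]
Let $1\le k\le|\F|$. The \emph{$k$-cosine measure} $\cm_k(\F)$ is the largest
$\tau$ such that $N(\F,\vu,\tau)\ge k$ for all $\vu\in\Sph$. The \emph{cosine
measure} is $\cm(\F)=\cm_1(\F)$.
\end{definition}

A family is a P$k$SS exactly when its $k$-cosine measure is
positive~\cite[Theorem 4.1]{HJKR}. A positive basis of $\R^n$ has at most $2n$
elements~\cite{Davis}, and the smallest size of a P$k$SS of $\R^n$ is
$n+2k-1$~\cite[Corollary 5]{Marcus84}.

Given a PSS $\D$ and rotations $\m R_1,\dots,\m R_r$, we set
\[
\Dr=\m R_1\D\cup\dots\cup\m R_r\D .
\]
For any unit vector $\vu$, each copy contributes at least $1$ to
$N(\Dr,\vu,\cm(\D))$. This gives our starting point.

\begin{proposition}[{\cite[Proposition 4.1 and the remarks after it]{HJKR}}]
\label{prop:source}
If $\D$ is a PSS and $r\ge k$, then $\cm_k(\Dr)\ge\cm(\D)$ for every choice of
rotations.
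\end{proposition}

\subsection{Gaussian width and concentration}
\label{subsec:tools}

The \emph{Gaussian width} of a nonempty compact set $\KK\subset\R^n$ is
$w(\KK)=\E\max_{\vx\in\KK}\vg^\T\vx$. It is monotone, additive for Minkowski
sums, and unchanged by taking convex hulls or by replacing $\KK$ with $-\KK$.
Moreover, $\sqrt{n-1}\le w(\BB)\le\sqrt n$. Facts (F1)--(F3) below are
classical; see~\cite{AGM,Ledoux}.

\begin{enumerate}
\item[(F1)] For $\delta>0$, a symmetric convex body $\KK$ of dimension $\ell$
is covered by at most $(1+2/\delta)^\ell$ translates of $\delta\KK$. The sphere
$\Sph$ contains a $\delta$-net with at most $(1+2/\delta)^n$ points.

\item[(F2)] By Gaussian concentration, nonempty compact sets
$\KK_1,\dots,\KK_M\subset\rho\BB$ satisfy
$w(\bigcup_i\KK_i)\le\max_i w(\KK_i)+\rho\sqrt{2\log M}$.

\item[(F3)] (Urysohn) A convex body $\KK$ satisfies
$\vol(\KK)/\vol(\BB)\le(w(\KK)/w(\BB))^n$.

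\item[(F4)] (Gordon~\cite{Gordon}) Let $\KK\subset\Sph$ be compact with
$w(\KK)<\sqrt{\ell-1}$, where $\ell<n$. A uniformly random subspace of
codimension $\ell$ meets $\KK$ with probability at most
$\frac72\exp\left(-(\sqrt{\ell-1}-w(\KK))^2/18\right)$.

\item[(F5)] Let $n\ge4$ and let $F:(\R^n)^q\to\R$ be $\sqrt n$-Lipschitz for the
Euclidean norm. If its $q$ arguments are independent and uniform on $\Sph$,
then $\Pr(|F-\E F|\ge y)\le2e^{-y^2/4}$ for $y\ge0$. This holds because
$\Sph^q$ has Ricci curvature $n-2$~\cite[Chapter 2]{Ledoux}.

\item[(F6)] If $\vz$ is uniform on $\Sph$, then
$\Pr(z_1\ge\gamma)\le e^{-n\gamma^2/2}$ for $\gamma\in[0,1]$~\cite{Ball}. For an
absolute constant $C_1$, we also have $\Pr(\sqrt n|z_1|\ge y)\ge e^{-C_1y^2}$
when $1\le y\le\sqrt n/2$. (Write $\vz=\vg/\|\vg\|$ and consider the event that
$|g_1|\ge2y$ and $\sum_{i\ge2}g_i^2\le2n$.)

\item[(F7)] The convex hull of $M\ge2n$ points of $\BB$ has volume at most
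$\left(C\log(M/n)/n\right)^{n/2}\vol(\BB)$~\cite{BF,CP}.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A positive spanning set that needs $k$ copies}
\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section, we show that Proposition~\ref{prop:source} is sharp for
$k\le n-1$. A PSS with cosine measure above $\kappa$ gives a covering of $\Sph$
by caps of the same radius $\arccos\kappa$. The traces of these caps on an
equator can nevertheless have very different sizes, and we use this freedom to
cover much of the equator only once. Section~\ref{subsec:pack} builds the
traces, and Section~\ref{subsec:example} turns them into a PSS.

\subsection{Packings that meet every arc}
\label{subsec:pack}

Let $n\ge3$, and equip the equator $\Sigma=\{\vx\in\Sph:x_n=0\}$ with the
geodesic distance. A \emph{cap} of $\Sigma$ is an open ball of radius less than
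$\pi/2$, and a \emph{packing} is a collection of caps with pairwise disjoint
closures. A \emph{great circle} is a map
$\theta\mapsto\m a\cos\theta+\m b\sin\theta$, where $\m a,\m b\in\Sigma$ are
orthogonal. The image of $[0,\ell]$ is an \emph{arc of length $\ell$}. Great
circles, and arcs of a given length, are thus parametrized by a compact set.

Our first lemma is a spherical analogue of a dense forest~\cite{SW}.

\begin{lemma}
\label{lem:forest}
For every $\ell\in(0,1]$, there is a finite packing with radii at most $\ell$
such that every arc of length $\ell$ meets one of its caps.
\end{lemma}
\begin{proof}
Let $0<\delta<\ell/10$, and let $\mathcal X\subset\Sigma$ be a maximal set with
mutual distances at least $\delta$. Every point of $\Sigma$ is at distance less
than $\delta$ from $\mathcal X$. By comparing volumes, a closed ball of radius
$4\delta$ contains at most $\Delta$ points of $\mathcal X$, where $\Delta$
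depends only on $n$.

Give the points of $\mathcal X$ independent uniform labels in $[0,1]$. Keep a
point if its label is the smallest among the points of $\mathcal X$ within
distance $4\delta$ of it. Kept points are more than $4\delta$ apart, so the caps
of radius $2\delta$ around them form a packing. Each point is kept with
probability at least $1/\Delta$, and these events are independent for points
with mutual distances above $8\delta$.

An arc of length $\ell$ contains at least $\ell/(10\delta)$ points with mutual
distances at least $10\delta$. Their nearest points in $\mathcal X$ are more
than $8\delta$ apart. Hence, the probability that no kept point is at distance
less than $\delta$ from the arc is at most $(1-1/\Delta)^{\ell/(10\delta)}$.

There is a list of $O_n(\delta^{-2n})$ arcs of length $\ell$ such that every
arc of length $\ell$ is pointwise within $\delta$ of one of them. For small
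$\delta$, a union bound gives a labeling for which every listed arc is at
distance less than $\delta$ from a kept point. Every arc of length $\ell$ then
meets the packing.
\end{proof}

We now repeat this construction at smaller and smaller scales.

\begin{lemma}
\label{lem:allarcs}
For every $\alpha\in(0,\pi/2)$, there is a countable packing with radii at most
$\alpha$ such that every arc of positive length meets one of its caps.
\end{lemma}
\begin{proof}
Let $\cQ_0$ consist of one cap of radius $\alpha$. It suffices to build finite
packings $\cQ_0\subset\cQ_1\subset\cdots$ with radii at most $\alpha$ such that
every arc of length $1/i$ meets a cap of $\cQ_i$.

Given $\cQ_{i-1}$, let $\KK$ be the union of the closures of its caps. Call an
arc of length $1/i$ \emph{free} if it misses all caps of $\cQ_{i-1}$. The free
arcs form a compact set, possibly empty. A great circle meets the boundary of a
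cap in at most two points, so no free arc is contained in $\KK$. By
compactness, there is a positive $\ell\le\min\{\alpha,1/i\}$ such that every
free arc has a point at distance more than $3\ell$ from $\KK$.

Apply Lemma~\ref{lem:forest} with this $\ell$, and form $\cQ_i$ by adding to
$\cQ_{i-1}$ those caps whose closures miss $\KK$. On a free arc, take a point
$\vx$ at distance more than $3\ell$ from $\KK$, and a subarc of length $\ell$
containing $\vx$. This subarc meets a cap given by Lemma~\ref{lem:forest}. The
closure of that cap lies within $3\ell$ of $\vx$, so the cap was added.
\end{proof}

A second compactness argument brings us back to finitely many caps.

\begin{lemma}
\label{lem:circles}
Let $\alpha\in(0,\pi/2)$ and $q\ge1$. There are a finite packing $\cQ$ with
radii at most $\alpha$, and a compact subset $\KK$ of the union of its caps,
with the following property. For any great circles $\gamma_1,\dots,\gamma_q$,
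there is $\theta\in\R$ such that $\gamma_j(\theta)\in\KK$ for all $j$.
\end{lemma}
\begin{proof}
Let $\mathbb O$ be the union of the caps from Lemma~\ref{lem:allarcs}. For any
great circle $\gamma$, the set $\gamma^{-1}(\mathbb O)$ is open and dense in
$\R$. Any $q$ such sets therefore have a common point.

The open sets
$\mathbb O_i=\{\vx\in\Sigma:\operatorname{dist}(\vx,\Sigma\setminus\mathbb O)>1/i\}$
increase to $\mathbb O$. Let $\Omega_i$ be the set of tuples
$(\gamma_1,\dots,\gamma_q)$ for which some $\theta$ satisfies
$\gamma_j(\theta)\in\mathbb O_i$ for all $j$. The sets $\Omega_i$ are open and
increasing, and they cover the compact space of all tuples. One of them is
therefore the whole space. Let $\KK$ be the closure of the corresponding
$\mathbb O_i$. It is a compact subset of $\mathbb O$, so finitely many of the
caps cover it.
\end{proof}

\subsection{From packings to positive spanning sets}
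\label{subsec:example}

\begin{theorem}
\label{thm:lower}
Let $n\ge3$ and $\kappa\in(0,1)$. There is a PSS $\D$ of $\R^n$ such that,
whenever $1\le r<k\le n-1$, every choice of $r$ rotations gives
\[
\cm_k(\Dr)<\kappa<\cm(\D).
\]
\end{theorem}
\begin{proof}
Let $\alpha=\arccos\kappa$, and take $\cQ$ and $\KK$ from
Lemma~\ref{lem:circles} with $q=n-2$. To the cap of $\Sigma$ with center $\m a$
and radius $\rho\le\alpha$, we associate the unit vector
\[
\vd(\m a,\rho)=\frac{\kappa}{\cos\rho}\,\m a
+\sqrt{1-\frac{\kappa^2}{\cos^2\rho}}\;\m e_n .
\]
A point $\vx\in\Sigma$ satisfies $\vx^\T\vd(\m a,\rho)>\kappa$ exactly when it
lies in the cap, and $\vx^\T\vd(\m a,\rho)\ge\kappa$ exactly when it lies in
its closure. Let $\D_1$ be the family of vectors associated with the caps of
$\cQ$. For $\vx\in\KK$, exactly one $\vd\in\D_1$ satisfies
$\vx^\T\vd\ge\kappa$, and it does so strictly.

We claim that every $\vy\in\Sph\setminus\KK$ admits a unit vector $\vd_\vy$
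with
\[
\vy^\T\vd_\vy>\kappa
\qquad\text{and}\qquad
\vx^\T\vd_\vy<\kappa\quad\text{for all }\vx\in\KK .
\]
If $\vy\in\Sigma$, take $\vd_\vy=\vd(\vy,\rho)$ with $\rho$ small. Otherwise,
let $\varphi<\pi/2$ be the angle between $\vy$ and the nearer of the poles
$\pm\m e_n$. Choose $\beta\in[0,\varphi]$ with
$\varphi-\alpha<\beta<\pi/2-\alpha$. Let $\vd_\vy$ be the point at angle
$\beta$ from that pole on the geodesic toward $\vy$. Its angle with $\vy$ is
less than $\alpha$, and its angle with any point of $\Sigma$ is at least
$\pi/2-\beta>\alpha$. This proves the claim.

The open sets $\{\vu\in\Sph:\vu^\T\vd>\kappa\}$, where $\vd$ ranges over $\D_1$
and the vectors $\vd_\vy$, cover $\Sph$. Let $\D$ consist of $\D_1$ and of
finitely many $\vd_\vy$ that still give a covering. Then $\cm(\D)>\kappa$, and
\begin{equation}
\label{eq:once}
N(\D,\vx,\kappa)=1\qquad\text{for all }\vx\in\KK .
\end{equation}

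Consider now $r\le n-2$ rotations. The equations $\m e_n^\T\m R_j^\T\vu=0$
define a subspace of dimension at least $2$. Pick orthonormal vectors
$\m a,\m b$ in it, and set $\vu(\theta)=\m a\cos\theta+\m b\sin\theta$. Each map
$\theta\mapsto\m R_j^\T\vu(\theta)$ is a great circle of $\Sigma$. By
Lemma~\ref{lem:circles}, with repeated circles if $r<n-2$, some $\theta$
satisfies $\m R_j^\T\vu(\theta)\in\KK$ for all $j$. By~\eqref{eq:once}, we get
$N(\Dr,\vu(\theta),\kappa)=r<k$, and so $\cm_k(\Dr)<\kappa$.
\end{proof}

The proof does not use determinants, so the theorem also holds when reflections
are allowed. It gives no useful control on the size of $\D$ or on the gap
$\cm(\D)-\kappa$. The next two sections show that few copies suffice if the gap
is a fixed fraction of $\cm(\D)$, or if $\D$ has at most $2n$ elements.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
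\section{Using few copies of an arbitrary positive spanning set}
\label{sec:few}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Two difficulties arise for a general PSS. First, nearly all of its elements may
point in almost the same direction. Section~\ref{subsec:emul} removes this
asymmetry by using rotations in groups of four. Second, the family may be too
large for a union bound over the deleted vectors. Section~\ref{subsec:width}
provides a substitute, and Section~\ref{subsec:build} gives the constructions.

\subsection{Averages of rotations}
\label{subsec:emul}

\begin{definition}[Emulation]
Rotations $\m Q_1,\dots,\m Q_\ell$ \emph{emulate} a matrix $\m T$ if both
$\m T$ and $-\m T$ belong to their convex hull.
\end{definition}

In that case, $\max_i\vu^\T\m Q_i\vd\ge|\vu^\T\m T\vd|$ for all $\vu$ and
$\vd$. Consequently,
\begin{equation}
\label{eq:emul}
N\Big(\bigcup_{i=1}^\ell\m Q_i\D,\vu,\tau\Big)
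\ge\left|\{\vd\in\D:\ |\vu^\T\m T\vd|\ge\tau\}\right| .
\end{equation}
Moreover, for any rotation $\m U$, the rotations $\m U\m Q_i$ emulate
$\m U\m T$.

\begin{lemma}
\label{lem:klein}
Suppose that $\R^n$ is the orthogonal sum of subspaces $\LL_1,\LL_2,\LL_3$,
each of even codimension, with orthogonal projections $\m P_1,\m P_2,\m P_3$.
Then the matrices
\[
\m I,\qquad 2\m P_1-\m I,\qquad 2\m P_2-\m I,\qquad 2\m P_3-\m I
\]
are rotations, and they emulate each $\m P_i$. In particular, the orthogonal
projection on any subspace of positive even codimension is emulated by four
rotations.
\end{lemma}
\begin{proof}
The matrix $2\m P_i-\m I$ is orthogonal with determinant
$(-1)^{n-\dim\LL_i}=1$. Its midpoint with $\m I$ is $\m P_i$. Since the four
matrices sum to zero, the midpoint of the other two is $-\m P_i$.

For the last claim, let $\LL_1$ be the given subspace. Take $\LL_2=\{\m 0\}$ if
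$n$ is even, and let $\LL_2$ be a line in $\LL_1^\perp$ if $n$ is odd. In both
cases, $\LL_2$ and $\LL_3=(\LL_1+\LL_2)^\perp$ have even codimension.
\end{proof}

\subsection{The width of the set of poorly covered directions}
\label{subsec:width}

Fix a PSS $\D$ with $\kappa=\cm(\D)$, an integer $1\le k\le n$ and a number
$t\in(0,1]$. In view of~\eqref{eq:emul}, the set that we need to avoid is
\[
\WW(k,t)=\left\{\vx\in\BB:\ |\vd^\T\vx|>t\kappa
\text{ for at most $k$ elements }\vd\in\D\right\}.
\]
For any subfamily $\cS\subset\D$, we define the symmetric convex body
\[
\KK_\cS=\left\{\vx\in\BB:\ |\vd^\T\vx|\le t\kappa
\text{ for all }\vd\in\D\setminus\cS\right\}
\]
and its support function $h_\cS(\vg)=\max_{\vx\in\KK_\cS}\vg^\T\vx$. Thus
$\WW(k,t)$ is the union of the bodies $\KK_\cS$ with $|\cS|\le k$. We write
\[
\Lambda_k=\sqrt{k\log(6n/k)}.
\]
We begin with a single body. Covering a projection and then examining the
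fibers is a familiar method for bodies with a small section; see~\cite{LPT}.

\begin{lemma}
\label{lem:single}
If $|\cS|\le k$, then $w(\KK_\cS)\le t\,w(\BB)+4.5\,\Lambda_k$.
\end{lemma}
\begin{proof}
Let $\delta=k/n$, and let $\m P$ be the orthogonal projection on the span of
$\cS$. By (F1), the body $\m P\KK_\cS$ is covered by at most $(3n/k)^k$ sets of
the form $\vz_i+\delta\m P\KK_\cS$. Consider the fibers
\[
\mathbb F_i=\{\vx\in(1+\delta)\KK_\cS:\ \m P\vx=\vz_i\},
\]
discarding the empty ones. For $\vx\in\KK_\cS$, there are $i$ and
$\vy\in\KK_\cS$ with $\m P\vx=\vz_i+\delta\m P\vy$. Then
$\vx-\delta\vy\in\mathbb F_i$, and so
$\KK_\cS\subset\delta\BB+\bigcup_i\mathbb F_i$.

Let $\vx,\vx'\in\mathbb F_i$. The vector $\vv=(\vx-\vx')/2$ belongs to
$(1+\delta)\KK_\cS$ and is orthogonal to $\cS$. Therefore
\[
\kappa\|\vv\|\le\max_{\vd\in\D}\vd^\T\vv\le(1+\delta)t\kappa .
\]
It follows that
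$w(\mathbb F_i)=\frac12w(\mathbb F_i-\mathbb F_i)\le(1+\delta)t\,w(\BB)$. As
$\mathbb F_i\subset2\BB$, fact (F2) gives
\[
w(\KK_\cS)\le t\,w(\BB)+2\delta\sqrt n+2\sqrt{2k\log(3n/k)} .
\]
The second term is at most $2\sqrt k\le1.5\,\Lambda_k$, and the third is at
most $3\Lambda_k$.
\end{proof}

The number of bodies $\KK_\cS$ is not bounded in terms of $n$ and $k$. However,
a given linear function has few distinct maximizers over them. Call
$\vg\ne\m 0$ \emph{regular} if all the functions $h_\cS$ with $\cS\subset\D$ are
differentiable at $\vg$. Almost every vector is regular, and then
$\vx_\cS(\vg)=\nabla h_\cS(\vg)$ is the unique maximizer of $\vg^\T\vx$ on
$\KK_\cS$. We set
\[
\mathcal X(\vg)=\{\vx_\cS(\vg):\ |\cS|\le k\},
\]
viewed as a set without repetitions. The next lemma is a version of a known
bound for optimization with few violated constraints~\cite{Clarkson,Matousek}.
We include its proof, which uses the sampling method of Clarkson and
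Shor~\cite{CS}.

\begin{lemma}
\label{lem:list}
If $\vg$ is regular, then $|\mathcal X(\vg)|\le(6n/k)^k$.
\end{lemma}
\begin{proof}
Let $\vx=\vx_{\cS_0}(\vg)$ with $|\cS_0|\le k$. The origin satisfies all
constraints of $\KK_{\cS_0}$ strictly. Hence $\vg$ is a nonnegative combination
of outer normals to constraints that are active at $\vx$, possibly including
the constraint $\|\vx\|\le1$. By Carath\'eodory's theorem, at most $n$ normals
are needed. Let $\mathcal A\subset\D\setminus\cS_0$ consist of the elements of
$\D$ whose constraints are used. Then $|\mathcal A|\le n$, and $\vx$ maximizes
the linear function on $\KK_{\D\setminus\mathcal A}$. It follows that
$\vx_\cS(\vg)=\vx$ whenever $\cS_0\subset\cS\subset\D\setminus\mathcal A$.

Form a random $\cS$ by including each element of $\D$ independently with
probability $p=k/(n+k)$. By the above, $\vx_\cS(\vg)$ takes each value in
$\mathcal X(\vg)$ with probability at least $p^k(1-p)^n$. Thus
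\[
|\mathcal X(\vg)|\le\Big(\frac{n+k}{k}\Big)^k\Big(1+\frac kn\Big)^n
\le\Big(\frac{2en}{k}\Big)^k\le\Big(\frac{6n}{k}\Big)^k .
\qedhere
\]
\end{proof}

Since $\mathcal X(\vg)$ depends on $\vg$, Lemma~\ref{lem:list} does not bound
the width directly. We remove this dependence with the interpolation of Maurey
and Pisier~\cite{Pisier}, along which position and velocity are independent.

\begin{theorem}
\label{thm:width}
For every PSS $\D$ of $\R^n$, every $1\le k\le n$ and every $t\in(0,1]$,
\[
w(\WW(k,t))\le t\,w(\BB)+7\sqrt{k\log(6n/k)} .
\]
\end{theorem}
\begin{proof}
All maxima over $\cS$ below are restricted to $|\cS|\le k$. Let $\vg$ and
$\vg'$ be independent standard Gaussian vectors. Jensen's inequality in $\vg'$
gives
\begin{equation}
\label{eq:jensen}
w(\WW(k,t))=\E\max_\cS h_\cS(\vg)
\le\max_\cS w(\KK_\cS)+\E\max_\cS\big(h_\cS(\vg)-h_\cS(\vg')\big).
\end{equation}
For $\theta\in[0,\pi/2]$, put
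\[
\vg_\theta=\vg\sin\theta+\vg'\cos\theta,
\qquad
\dot\vg_\theta=\vg\cos\theta-\vg'\sin\theta .
\]
For each $\theta$, these are independent standard Gaussian vectors. By Fubini's
theorem, almost surely $\vg_\theta$ is regular for almost every $\theta$. Since
$\theta\mapsto h_\cS(\vg_\theta)$ is Lipschitz, every $\cS$ with $|\cS|\le k$
then satisfies
\[
h_\cS(\vg)-h_\cS(\vg')
=\int_0^{\pi/2}\vx_\cS(\vg_\theta)^\T\dot\vg_\theta\,d\theta
\le\int_0^{\pi/2}\max_{\vx\in\mathcal X(\vg_\theta)}\vx^\T\dot\vg_\theta\,d\theta .
\]
The right-hand side does not depend on $\cS$. Conditionally on $\vg_\theta$,
the set $\mathcal X(\vg_\theta)$ is a fixed subset of $\BB$, with at most
$(6n/k)^k$ points by Lemma~\ref{lem:list}. Fact (F2), applied to singletons,
shows that the last integrand has expectation at most $\sqrt2\,\Lambda_k$. The
last term of~\eqref{eq:jensen} is therefore at most
$\pi\Lambda_k/\sqrt2\le2.5\,\Lambda_k$, and Lemma~\ref{lem:single} completes the
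proof.
\end{proof}

The coefficient of $t\,w(\BB)$ in this bound is exactly $1$. This is what allows
an arbitrarily small loss in Theorem~\ref{thm:eta}.

\subsection{Building positive $k$-spanning sets from few copies}
\label{subsec:build}

Our first construction splits the space at random into three parts of nearly
equal dimension.

\begin{theorem}
\label{thm:four}
There is an absolute constant $c>0$ with the following property. For every PSS
$\D$ of $\R^n$ and every integer $1\le k\le cn$, there are four rotations such
that
\[
\cm_k(\D^{(1:4)})\ge\tfrac25\cm(\D).
\]
\end{theorem}
\begin{proof}
Take $c$ so small that $7\Lambda_k\le0.05\sqrt n$ whenever $k\le cn$. By
Theorem~\ref{thm:width}, the set $\WW=\WW(k,0.7)$ has width at most
$0.75\sqrt n$. Since $n\ge1/c$, we may also assume that $n$ is large.

Choose an integer $a$ with the parity of $n$ and with $|a-n/3|\le1$. Apply a
random rotation to a fixed orthogonal decomposition of $\R^n$ with dimensions
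$a$, $a$ and $n-2a$, and call the result $\LL_1,\LL_2,\LL_3$. Each $\LL_i$ has
even codimension $\ell_i\ge2n/3-2$, so that $\sqrt{\ell_i-1}\ge0.8\sqrt n$. By
(F4), the probability that one of the three subspaces meets $\WW\cap\Sph$ is at
most $11e^{-n/7200}<1$. Fix a decomposition for which none does, and take the
four rotations of Lemma~\ref{lem:klein}.

Let $\vu\in\Sph$. Some $i$ satisfies $\|\m P_i\vu\|\ge1/\sqrt3$. The unit vector
$\m P_i\vu/\|\m P_i\vu\|$ is not in $\WW$, so more than $k$ elements $\vd\in\D$
satisfy
\[
|\vu^\T\m P_i\vd|>\frac{0.7}{\sqrt3}\cm(\D)>\frac25\cm(\D).
\]
The four rotations emulate $\m P_i$, and~\eqref{eq:emul} gives the result.
\end{proof}

To make the loss small, we project on a subspace of codimension $2$ instead,
and we use several independent groups of four rotations.

\begin{theorem}
\label{thm:eta}
There is an absolute constant $C$ with the following property. Let $\D$ be a
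PSS of $\R^n$, let $k\ge1$ and let $\eta\in(0,1)$. If
\begin{equation}
\label{eq:r}
r\ge C\log\Big(\frac2\eta\Big)\Big(\frac1\eta+\frac{k}{\eta^2n}\Big),
\end{equation}
then there are $r$ rotations such that $\cm_k(\Dr)\ge(1-\eta)\cm(\D)$.
\end{theorem}
\begin{proof}
Let $x_0=c\eta^2/\log(2/\eta)$, where $c\le1/16$. We have
$\log(6/x_0)\le\log(6/c)+3\log(2/\eta)$. We can therefore fix $c$,
independently of $\eta$, so that $x_0\log(6/x_0)\le(\eta/36)^2$. Put
$k_0=\lfloor x_0n\rfloor$.

If $k_0=0$, then~\eqref{eq:r} gives $r\ge Cck$, and
Proposition~\ref{prop:source} applies as soon as $C\ge1/c$. Assume from now on
that $k_0\ge1$. Since $x\log(6/x)$ is increasing on $(0,1]$, we have
\begin{equation}
\label{eq:k0}
9\Lambda_{k_0}\le\frac{\eta\sqrt n}{4}\le\frac\eta2w(\BB),
\qquad
k_0\ge\frac{x_0n}{2},
\qquad
\eta n\ge16\log2 .
\end{equation}

Let $\m P$ be the orthogonal projection on a subspace of codimension $2$, and
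define
\[
\mathbb V=\{\vx\in\BB:\ \m P\vx\in\WW(k_0,1-\eta)\},
\qquad
\KK=\conv(\mathbb V)+\frac\eta4\BB .
\]
The set $\mathbb V$ is contained in the sum of $\WW(k_0,1-\eta)$ and a
two-dimensional unit disk, whose width is at most $\sqrt2\le2\Lambda_{k_0}$.
Theorem~\ref{thm:width} and~\eqref{eq:k0} give $w(\KK)\le(1-\eta/4)w(\BB)$.
Since $\KK$ is convex and contains the origin, it contains the segments from
the origin to the points of $\KK\cap\Sph$. By (F3), a uniform vector
$\vz\in\Sph$ thus satisfies
\[
\Pr(\vz\in\KK)\le\frac{\vol(\KK)}{\vol(\BB)}\le e^{-\eta n/4}.
\]

Let $q=\lfloor r/4\rfloor$. For $C$ large enough, \eqref{eq:r}
and~\eqref{eq:k0} imply that $q\ge32\eta^{-1}\log(9/\eta)$ and $qk_0\ge2k$.
Draw independent random rotations $\m U_1,\dots,\m U_q$, and fix an
$(\eta/4)$-net of $\Sph$ with at most $(9/\eta)^n$ points. For a point $\vv$ of
the net, the probability that $\m U_j^\T\vv\in\KK$ for at least $q/2$ indices is
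at most
\[
2^qe^{-\eta nq/8}\le e^{-\eta nq/16}\le(9/\eta)^{-2n}.
\]
We may therefore fix rotations for which this happens at no point of the net.

Let $\vu\in\Sph$, and let $\vv$ be a nearest point of the net. If
$\m U_j^\T\vu\in\mathbb V$, then $\m U_j^\T\vv\in\KK$. Hence
$\m U_j^\T\vu\notin\mathbb V$ for at least $q/2$ indices. For each of them, more
than $k_0$ elements $\vd\in\D$ satisfy
\[
|\vu^\T\m U_j\m P\vd|>(1-\eta)\cm(\D).
\]
By Lemma~\ref{lem:klein}, each matrix $\m U_j\m P$ is emulated by four
rotations. Take these $4q$ rotations, and $r-4q$ arbitrary ones.
Summing~\eqref{eq:emul} over $j$ gives
$N(\Dr,\vu,(1-\eta)\cm(\D))\ge qk_0/2\ge k$.
\end{proof}

\begin{remark}
In both theorems, the rotations are drawn from a distribution that does not
depend on $\D$. Some dependence on $\eta$ in~\eqref{eq:r} is unavoidable. Indeed,
for the family of Theorem~\ref{thm:lower}, with $k=n-1$ and
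$\eta=1-\kappa/\cm(\D)$, one needs $n-1$ copies although $1+k/n<2$.
\end{remark}

If no guarantee on the $k$-cosine measure is requested, two copies are enough.
The proof uses nearly antipodal pairs of vectors, a device also found in
constructions of neighborly polytopes~\cite{Padrol}.

\begin{proposition}
\label{prop:two}
Let $\D$ be a PSS of $\R^n$ and let $1\le k\le(n-1)/3$. There is a rotation
$\m R$ such that $\D\cup\m R\D$ is a P$k$SS.
\end{proposition}
\begin{proof}
Let $\m b_1,\dots,\m b_n\in\D$ be a linear basis, with matrix $\m B$. Let $\m Q$
be the rotation that sends $\m b_i$ to $-\m b_i$ for all $i\le n-1$; its sign on
the line orthogonal to these vectors is fixed by $\det\m Q=1$. Let $\mathbb U$ be
the set of $\vu$ such that $\m b_i^\T\vu\ne0$ for fewer than $k$ indices
$i\le n-1$. It is a finite union of subspaces of dimension $k$.

Let $\ell\in\{k,k+1\}$ be even. As $\ell+2k-1\le n-1$, the matrices
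$\m Z\in\R^{n\times\ell}$ whose first $n-1$ rows positively $k$-span $\R^\ell$
form a nonempty open set. As $\ell\ge k$, a generic $\m Z$ in this set makes
$\m Z^\T\m B^{-1}$ injective on each of the subspaces forming $\mathbb U$. Fix
such a $\m Z$ and an invertible skew-symmetric matrix
$\m J\in\R^{\ell\times\ell}$. The matrix
\[
\m A=\m B^{-\T}\m Z\m J\m Z^\T\m B^{-1}
\]
is skew-symmetric. For nonzero $\vu\in\mathbb U$, the vector $\m B^\T\m A\vu$ is
the image under $\m Z$ of a nonzero vector. Hence $\m b_i^\T\m A\vu>0$ for at
least $k$ indices $i\le n-1$.

Set $\m R_\varepsilon=\exp(\varepsilon\m A)\m Q$. For $i\le n-1$, and uniformly
in $\vu\in\Sph$,
\[
\vu^\T\m b_i+\vu^\T\m R_\varepsilon\m b_i
=\varepsilon\,\m b_i^\T\m A\vu+O(\varepsilon^2).
\]
Every $\vu_0\in\Sph$ has $k$ indices $i\le n-1$ for which $\m b_i^\T\vu_0\ne0$ or
$\m b_i^\T\m A\vu_0>0$. In either case, one of $\vu^\T\m b_i$ and
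$\vu^\T\m R_\varepsilon\m b_i$ is positive for all $\vu$ near $\vu_0$ and all
small $\varepsilon>0$. By compactness of $\Sph$, a single $\varepsilon>0$ works
for every $\vu$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Rotated copies of a positive basis}
\label{sec:bases}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now turn to PSSs with at most $2n$ elements, a class that contains all
positive bases. Section~\ref{subsec:gain} shows that the loss in
Theorem~\ref{thm:eta} can then be replaced by a gain. Section~\ref{subsec:opt}
gives matching bounds.

\subsection{A construction without loss}
\label{subsec:gain}

A positive basis can be badly conditioned. The next lemma shows that eight
rotations emulate a matrix that turns it into a tight frame of a large subspace.

\begin{lemma}
\label{lem:frame}
Let $n\ge12$, let $\D$ be a PSS of $\R^n$ with $|\D|\le2n$, and let
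$s=\cm(\D)\sqrt{n/2}$. There is a matrix $\m T$, emulated by eight rotations,
such that the vectors $\vv_\vd=\m T\vd/s$ satisfy:
\begin{enumerate}
\item[(i)] $\sum_{\vd\in\D}(\vv_\vd^\T\vx)^2\le\|\vx\|^2$ for all $\vx\in\R^n$;
\item[(ii)] $\|\vv_\vd\|\ge1/4$ for at least $n/5$ elements $\vd\in\D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be the largest integer with $p\le n/2$ and $n-p$ even, so that
$p\ge n/3$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of
$\sum_{\vd\in\D}\vd\vd^\T$, with orthonormal eigenvectors $\m f_1,\dots,\m f_n$.

In the span of $\m f_p,\dots,\m f_n$, the inequalities $|\vd^\T\vx|\le1$ for
$\vd\in\D$ define a polytope whose points have norm at most $1/\cm(\D)$. At a
vertex $\vx$, at least $n-p+1\ge n/2$ elements of $\D$ give equality. Thus
\[
\frac n2\le\sum_{\vd\in\D}(\vd^\T\vx)^2\le\mu_p\|\vx\|^2\le\frac{\mu_p}{\cm(\D)^2},
\]
that is, $\mu_p\ge s^2$. For $i\le p$, the numbers $t_i=s/\sqrt{\mu_i}$ therefore
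lie in $(0,1]$. Define
\[
\m T=\sum_{i=1}^pt_i\m f_i\m f_i^\T
\qquad\text{and}\qquad
\m P=\sum_{i=1}^p\m f_i\m f_i^\T .
\]
Then $\sum_\vd\vv_\vd\vv_\vd^\T=\m P$, which proves (i). It also shows that
$\|\vv_\vd\|\le1$ and $\sum_\vd\|\vv_\vd\|^2=p\ge n/3$. The vectors of norm less
than $1/4$ contribute at most $n/8$ to this sum. There are thus at least
$n/3-n/8\ge n/5$ others, which proves (ii).

Finally, let $\m G_\pm$ rotate the plane spanned by $\m f_i$ and $\m f_{p+i}$
through the angle $\pm\arccos t_i$ for each $i\le p$, and fix the remaining
eigenvectors. Then $\m T=\m P(\m G_++\m G_-)/2$. By Lemma~\ref{lem:klein}, four
rotations $\m Q_i$ emulate $\m P$. The eight rotations $\m Q_i\m G_\pm$ then
emulate $\m T$.
\end{proof}

A standard concentration argument now applies to random rotations of this frame.

\begin{theorem}
\label{thm:basis}
There are absolute constants $c,C>0$ with the following property. Let $\D$ be a
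PSS of $\R^n$ with $|\D|\le2n$, and let $k,r\ge1$ be such that
$\lambda=r/(1+k/n)\ge C$. Then there are $r$ rotations such that
\[
\cm_k(\Dr)\ge\max\left\{1,\ c\sqrt{\min\{n,\log\lambda\}}\right\}\cm(\D).
\]
\end{theorem}
\begin{proof}
With $C_1$ as in (F6), let $c_1=\min\{1/16,(128C_1)^{-1/2}\}$, $c=c_1/\sqrt2$ and
$n_0=1/c^2$. We take $C\ge e^{n_0}$. If $n<n_0$, the maximum in the statement
equals $1$ and $r\ge Ck/n\ge k$, so Proposition~\ref{prop:source} applies.

Assume now that $n\ge n_0$, and put $\tau=c_1\sqrt{\min\{n,\log\lambda\}}$. Then
$\tau\ge\sqrt2$, and the bound to prove is $\tau\cm(\D)/\sqrt2$. Since
$4(\tau+1)\le8\tau\le\sqrt n/2$, fact (F6) gives, for $\vz$ uniform on $\Sph$,
\begin{equation}
\label{eq:tail}
\Pr\big(\sqrt n|z_1|\ge4(\tau+1)\big)\ge e^{-64C_1\tau^2}\ge\lambda^{-1/2}.
\end{equation}

Take $\m T$, $s$ and $\vv_\vd$ from Lemma~\ref{lem:frame}, and let
$q=\lfloor r/8\rfloor\ge r/16$. With $\phi(y)=\min\{1,\max\{0,|y|-\tau\}\}$,
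define
\[
F(\vz_1,\dots,\vz_q)
=\Big(\sum_{j=1}^q\sum_{\vd\in\D}\phi\big(\sqrt n\,\vv_\vd^\T\vz_j\big)^2\Big)^{1/2}.
\]
Since $\phi$ is $1$-Lipschitz, Lemma~\ref{lem:frame}(i) shows that $F$ is
$\sqrt n$-Lipschitz. For independent uniform arguments,
Lemma~\ref{lem:frame}(ii) and~\eqref{eq:tail} give
\[
\E F^2\ge M^2,
\qquad\text{where}\qquad
M^2=\frac{qn}{5\sqrt\lambda}\ge\frac{(n+k)\sqrt\lambda}{80}.
\]
By (F5), the variance of $F$ is at most $8$. For $C$ large we thus have
$\E F\ge3M/4$, and (F5) gives $\Pr(F\le M/2)\le2e^{-M^2/64}$.

Draw independent random rotations $\m U_1,\dots,\m U_q$, and set
$f(\vu)=F(\m U_1^\T\vu,\dots,\m U_q^\T\vu)$. This function is
$\sqrt{nq}$-Lipschitz. Let $\delta=M/(4\sqrt{nq})=(80\sqrt\lambda)^{-1/2}$, and fix
a $\delta$-net of $\Sph$ with at most $(3/\delta)^n\le(27\lambda^{1/4})^n$
points. The probability that $f\le M/2$ at some point of the net is at most
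\[
2\big(27\lambda^{1/4}\big)^n\exp\big(-n\sqrt\lambda/5120\big),
\]
which is less than $1$ for $C$ large. We may therefore fix the rotations so that
$f\ge M/4$ on all of $\Sph$.

Let $\vu\in\Sph$. Each term of $f(\vu)^2$ is at most $1$, so at least $M^2/16$
terms are nonzero, and $M^2/16\ge k$ for $C$ large. A nonzero term corresponds to
a pair $(j,\vd)$ with
\[
|\vu^\T\m U_j\m T\vd|>\frac{\tau s}{\sqrt n}=\frac{\tau}{\sqrt2}\cm(\D).
\]
Emulate each $\m U_j\m T$ by eight rotations, and add $r-8q$ arbitrary ones.
Summing~\eqref{eq:emul} over $j$ completes the proof.
\end{proof}

In particular, when $\min\{n,k\}$ is large, the $k$ copies of
Proposition~\ref{prop:source} can be chosen so as to multiply the guarantee for a
positive basis by a factor of order $\sqrt{\log\min\{n,k\}}$.

\subsection{Optimality of the construction}
\label{subsec:opt}

The number of copies in Theorem~\ref{thm:basis} has the right order for each
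individual positive basis.

\begin{corollary}
\label{cor:basis}
Let $\D$ be a positive basis of $\R^n$ and let $k\ge1$. The smallest $r$ for
which some rotations give $\cm_k(\Dr)\ge\cm(\D)$ satisfies
\[
\frac12\Big(1+\frac kn\Big)\le r\le C\Big(1+\frac kn\Big),
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:basis}. For the lower bound,
$\Dr$ is a P$k$SS with at most $2nr$ elements, so $2nr\ge n+2k-1\ge n+k$.
\end{proof}

Classical volume estimates show that the gain cannot be improved for all
positive bases at once, even among OSPBs.

\begin{proposition}
\label{prop:opt}
Let $\D=\{\pm\m e_1,\dots,\pm\m e_n\}$, and suppose that
$\lambda=r/(1+k/n)\ge2$. For an absolute constant $C$, every choice of $r$
rotations gives
\[
\cm_k(\Dr)\le C\sqrt{\min\{n,\log\lambda\}}\,\cm(\D).
\]
\end{proposition}
\begin{proof}
Let $\gamma=\cm_k(\Dr)$, which we may assume to be positive. The convex hull of
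the $2nr$ elements of $\Dr$ contains $\gamma\BB$, so (F7) gives
$n\gamma^2\le C\log(2r)$. Averaging the inequality $N(\Dr,\vu,\gamma)\ge k$ over
$\vu\in\Sph$ and using (F6) gives $k\le2nr\,e^{-n\gamma^2/2}$. Since
$\min\{2r,2nr/k\}\le4\lambda\le\lambda^3$, these two bounds imply
$n\gamma^2\le C\log\lambda$ for a larger $C$. We also have $n\gamma^2\le n$, and
the result follows from $\cm(\D)=1/\sqrt n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have examined how far the rotation construction of~\cite{HJKR} can be
improved. For $k\le n-1$, its $k$ copies are exactly what the full guarantee
requires in the worst case over PSSs. In the same range, a bounded number of
copies suffices if a fixed relative loss is accepted, or if the initial family
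is a positive basis. Our absolute constants are large and have not been
optimized, so the savings concern high dimensions. We also do not claim that
the resulting families are positive $k$-bases.

Three questions remain open. The proof of Theorem~\ref{thm:lower} needs the
rotated equators to share a great circle, and we do not know the worst-case
number of copies for the full guarantee when $k\ge n$. We have not determined
the optimal dependence on $\eta$ in Theorem~\ref{thm:eta}. Finally, we do not
know whether two copies of an arbitrary PSS, as in Proposition~\ref{prop:two},
can always retain a constant fraction of its cosine measure when $k$ is a small
multiple of $n$.

\end{document}
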